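\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\cN}{\mathcal N}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\KL}{\mathrm{KL}}
\title{Bayes-Optimal Multi-Bandit Learning\\ from Logarithmically Many Instances}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Empirical Bayesian methods for multiple bandit instances estimate a shared prior and then act on it. Known guarantees for matching a learner who is given the prior need a number of instances $N$ that is polynomial in the context dimension $d$. We show that $N\gg\log d$ suffices when the prior covariance has boundedly many nonzero entries per row and each instance receives order $d$ arrivals. Every instance then attains $1+o(1)$ times the smallest Bayes regret possible with a known prior. With $N\le\log d$, no algorithm can do so.

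So few instances cannot determine the prior in total variation, and we show that this is unnecessary. Any policy designed for a Gaussian prior becomes robust to misspecification if the rewards shown to it are slightly edited. The edits take polynomially many simulations of the policy. The misspecification may be $o(d)$ in relative entropy, whereas a change of measure tolerates only $o(1)$. We give a bound on the excess regret that is sharp up to a constant, and a second bound for long horizons. Neither requires context diversity or a Gaussian true prior.
\end{abstract}

\section{Introduction}

A decision-maker often runs many related contextual bandits, for example one per hospital or store. When an instance has about as many observations as unknown coefficients, the prior changes its regret by a constant factor. The prior is unknown, but the other instances carry information about it.

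Jiang and Zhu \cite{JZ} propose to estimate a Gaussian prior across instances and use it in Thompson sampling or UCB. Their central device is the thresholded covariance estimator of Bickel and Levina \cite{BL}, which is consistent for sparse matrices once $N\gg\log d$. Their regret analysis, however, treats the covariance as known. This leaves open the question behind their method: \emph{can a prior learned from about $\log d$ instances be as useful for decisions as the true prior?}

The usual argument says that two priors that are close in total variation produce similar trajectories. It is unavailable here, because estimating even the prior mean that accurately takes $N\gg d$ instances. With fewer, the data of one instance can distinguish the estimated prior from the true one almost with certainty. A policy planned for the estimate then runs on histories that it considers nearly impossible.

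We resolve this by changing what the policy sees. Each reward is replaced by a nearby value, chosen to keep the policy on a history from which it performs well in simulation. All these edits together amount to a single shift of the unknown parameter, and a transport inequality shows that the shift is small.

Our contributions are the following.
\begin{itemize}
\item We give a black-box transformation of any policy planned for a Gaussian prior. Under any true prior within relative entropy $\kappa$, it adds at most $4L\sqrt\kappa$ to the excess over the optimal Bayes regret (Theorem~\ref{thm:short}). For well-spread contexts and horizon $T$, the constant $L$ improves on the change-of-measure constant by a factor of order $\sqrt{\min\{d,T\}}$.
\item For arbitrary bounded i.i.d.\ contexts, a fixed number of arms and long horizons, we bound the excess by $O(\sqrt{dT\log T}\,(\kappa/d)^{1/4})$ (Theorem~\ref{thm:long}). The relevant error is thus relative entropy \emph{per dimension}.
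\item In the multi-bandit model of \cite{JZ}, thresholding followed by editing is asymptotically Bayes optimal for every instance once $N\gg\log d$ (Theorem~\ref{thm:multi}).
\item We prove that the order $L\sqrt\kappa$ and the threshold $\log d$ cannot be improved (Theorem~\ref{thm:lower}).
\end{itemize}
These results are reductions to planning with a known Gaussian prior. The reductions take polynomial time. We do not claim that exact planning does, and the error of an approximate planner enters our bounds additively.

Section~\ref{sec:related} reviews earlier work and Section~\ref{sec:problem} states the model. Sections~\ref{sec:est} and~\ref{sec:alg} describe the estimators and algorithms. Section~\ref{sec:regret} gives the regret bounds, and Section~\ref{sec:conc} concludes. The proofs are in the appendices.

\section{Related Works}\label{sec:related}

Hierarchical Thompson sampling is usually analyzed with a known covariance \cite{Basu,Hong}. Bastani et al.\ \cite{BSZ} and Peleg et al.\ \cite{Peleg} also learn the covariance and compare with the same algorithm run under the true prior. Their bounds are informative when the number of instances is polynomial in $d$. The prior alignment argument of \cite{BSZ} shifts early observations in the analysis and pays a likelihood ratio. Our shifts are made by the algorithm and are paid for by their length. Simchowitz et al.\ \cite{Sim} bound the effect of a wrong prior through total variation, and Rimon et al.\ \cite{Rimon} approach the Bayes-optimal policy through density estimation.

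Singhvi et al.\ \cite{Singhvi} compute the first-order Bayes regret of high-dimensional Gaussian bandits with a known prior, where the greedy rule is optimal. We allow discrete contexts with dependent coordinates, and we use no description of the optimal policy.

Our proofs adapt several known ideas. Talagrand \cite{Tal} proved his Gaussian transport inequality by a coordinatewise coupling. Backhoff et al.\ \cite{Back} use such causal couplings to compare the values of stochastic programs, and Theorem~\ref{thm:transport}(b) is a version of this with controlled observations. The objective that defines an edit is the infimal convolution of Bobkov and G\"otze \cite{BG}. Steering a random sequence by online changes, guided by simulated conditional expectations, appears in work on computational concentration of measure \cite{EMM}. Relative entropy neighborhoods are standard in robust control \cite{HS}. The new step is Theorem~\ref{thm:transport}(a): one edited policy works for every true prior in the neighborhood, and its edits combine into a small displacement of the bandit parameter.

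\section{Problem Formulation}\label{sec:problem}

There are $N$ instances, $K\ge2$ arms and $n$ rounds. At round $t$, an instance $Z_t$ is drawn with probabilities $p_1,\dots,p_N$. A context $x_t\in\R^d$, $d\ge2$, is drawn independently from a law $P$ with finite $\Gamma=\E xx^\top$. The learner picks an arm $A_t$ and observes
\[
y_t=x_t^\top\beta_{A_t,Z_t}+\epsilon_t,\qquad \epsilon_t\sim\cN(0,1).
\]
The parameters $\beta_{k,j}\sim\cN(\beta_{k0},\Sigma_k)$ are independent. The hyperparameters $(\beta_{k0},\Sigma_k)$ are fixed and unknown. The learner knows $n$, the $p_j$ and $\Gamma$, and can sample from $P$. The regret of instance $j$ is
\[
R_{j,n}=\E\sum_{t=1}^n\mathbb I(Z_t=j)\Big(\max_kx_t^\top\beta_{k,j}-x_t^\top\beta_{A_t,j}\Big),
\]
where the expectation includes the draw of the parameters. Our benchmark $R^*_{j,n}$ is the infimum of $R_{j,n}$ over all policies that know the hyperparameters.

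For a single instance with horizon $T$, stack the arm parameters into $\theta\in\R^D$, where $D=Kd$. Put $\phi(x,k)=e_k\otimes x$ and $\phi_t=\phi(x_t,A_t)$. A policy may use a private random seed, which we regard as part of its history. Let $R_T(\pi,\Pi)$ be the Bayes regret of policy $\pi$ when $\theta\sim\Pi$. Define
\[
R_T^*(\Pi)=\inf_\pi R_T(\pi,\Pi),\qquad \cE_T(\pi,\Pi)=R_T(\pi,\Pi)-R_T^*(\Pi).
\]
An \emph{$\alpha$-planner} takes a Gaussian prior $\gamma$ and a horizon $T$ and returns a policy with $\cE_T(\pi,\gamma)\le\alpha$. Backward induction is a $0$-planner. We write $\|v\|_A^2=v^\top Av$.

\section{Estimation}\label{sec:est}

\subsection{Estimation of the prior}

We use the covariance class of \cite{BL,JZ}, scaled so that deviations from the shared mean have norm of order $\tau$.

\begin{assumption}\label{as:prior}
For known $M,c_0\ge1$, $q\in[0,1)$ and $\tau\in(0,1]$, each $\Lambda_k=d\tau^{-2}\Sigma_k$ has eigenvalues in $[1/M,M]$ and satisfies $\max_i\sum_l|(\Lambda_k)_{il}|^q\le c_0$, where $0^0=0$. Also $\|\beta_{k0}\|\le M$.
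\end{assumption}

\begin{assumption}\label{as:context}
The eigenvalues of $\Gamma$ lie in $[1/M,M]$, and $\E[(\Gamma^{-1}x)_l^2(x^\top v)^2]\le M$ for every coordinate $l$ and unit vector $v$.
\end{assumption}

Assumption~\ref{as:context} holds for every isotropic law with bounded coordinates. It also holds for independent standardized coordinates with bounded fourth moments. Unless called absolute, the constants $c,C>0$ depend only on $K,M,q$. Set
\[
\psi=c_0\Big(\frac{\log d}{N}\Big)^{1-q/2}.
\]

Fix an arm and omit its index. Suppose each of $N\ge100\log d$ instances supplies $2m$ observations of this arm, collected without regard to contexts or rewards.

\paragraph{Step 1: Mean.} Let $z_j$ and $z_j'$ be the averages of $\Gamma^{-1}xy$ over the two halves of the sample of instance $j$. Set $\hat\beta_0=N^{-1}\sum_jz_j$.

\paragraph{Step 2: Covariance entries.} For disjoint pairs $(j,j')$ of instances, form
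\[
W=\frac{d}{2\tau^2}(z_j-z_{j'})(z'_j-z'_{j'})^\top .
\]
Divide these matrices into $\lceil24\log d\rceil$ equal groups, discarding any remainder. Take the entrywise median of the group averages.

\paragraph{Step 3: Thresholding.} Put $h=1+d/(m\tau^2)$. Set to zero the entries of magnitude below $\vartheta=Ch\sqrt{\log d/N}$. Project the result, in Frobenius norm, onto the symmetric matrices with eigenvalues in $[1/M,M]$. Call the projection $\hat\Lambda$ and set $\hat\Sigma=\tau^2\hat\Lambda/d$.

\medskip
Let $\gamma^*=\bigotimes_k\cN(\beta_{k0},\Sigma_k)$ and $\hat\gamma=\bigotimes_k\cN(\hat\beta_{k0},\hat\Sigma_k)$.

\begin{theorem}\label{thm:est}
Under Assumptions~\ref{as:prior} and~\ref{as:context}, $\E\,\KL(\gamma^*\|\hat\gamma)\le C(dh^2\psi+1)$. If the parameters of the $N$ instances are observed and $z_j=z_j'=\beta_j$, this holds with $h=1$ and without Assumption~\ref{as:context}.
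\end{theorem}

This is a standard thresholding calculation. When $N$ is polylogarithmic in $d$, the bound is nearly linear in $d$. The task is to act well despite an error this large.

\subsection{Posterior updates and innovations}

Fix a \emph{working prior} $\gamma=\cN(\mu_0,S)$ with $S\succ0$, and put $C_0=S$. Along any history, its posterior $\cN(\mu_t,C_t)$ is given by
\begin{equation}\label{eq:kalman}
\begin{gathered}
s_t^2=1+\phi_t^\top C_{t-1}\phi_t,\qquad g_t=\frac{C_{t-1}\phi_t}{s_t},\qquad \nu_t=\frac{y_t-\phi_t^\top\mu_{t-1}}{s_t},\\
\mu_t=\mu_{t-1}+g_t\nu_t,\qquad C_t=C_{t-1}-g_tg_t^\top .
\end{gathered}
\end{equation}
We call $\nu_t$ the innovation. The quantities $s_t,g_t,C_t$ depend only on the contexts and arms.

\section{Algorithms}\label{sec:alg}

A \emph{loss} is a measurable function $\ell(\theta)=\ell(x_{1:T},A_{1:T},\theta)$ such that
\begin{equation}\label{eq:growth}
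|\ell(\theta)|\le Y(x_{1:T})\,(1+\|\theta-\mu_0\|_{S^{-1}}),\qquad \E Y^2<\infty .
\end{equation}
Cumulative regret and negative cumulative mean reward are both losses.

Fix a base policy $\pi$. A \emph{rollout} from a history $H_t$ draws a parameter from the working posterior of $H_t$, continues $\pi$ to time $T$ on simulated data, and returns the loss. Let $F(H_t)$ be the mean of a rollout.

\paragraph{Algorithm 1: \textsc{Edit}$(\pi,\gamma,\ell,\lambda,\kappa)$.}
Choose $J\ge2$ with $(4+4\log J)/J\le\kappa/T$. Partition $\R$ into $J$ intervals of equal standard Gaussian mass. Maintain the real history $H_t$ and an edited history $H_t'$ with the same contexts and arms. Their working posterior means are $\mu_t$ and $\mu_t'$. At round $t$:
\begin{enumerate}
\item Play the arm $A_t$ that $\pi$ selects on $(H'_{t-1},x_t)$.
\item Observe $y_t$ and compute the real innovation $\nu_t$ from \eqref{eq:kalman}.
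\item For each of the $J$ intervals, independently draw a candidate $\xi$ from $\cN(0,1)$ conditioned on that interval.
\item Let $H'_t(\xi)$ be $H'_{t-1}$ extended by $(x_t,A_t,\phi_t^\top\mu'_{t-1}+s_t\xi)$. Let $\nu_t'$ be the candidate that minimizes
\[
\lambda F(H_t'(\xi))+\tfrac12(\xi-\nu_t)^2,
\]
and set $H_t'=H_t'(\nu_t')$.
\end{enumerate}
We denote the resulting policy by $\pi^\lambda$.

\paragraph{Algorithm 2: \textsc{Edit} with a warm start.}
For long horizons, set
\[
\varepsilon=\sqrt{\kappa/D},\qquad t_0=\lceil\varepsilon T\rceil,\qquad \eta=\sqrt{\frac{Kt_0}{D\log T}},\qquad a=\frac{40\eta T\log T}{\varepsilon t_0}.
\]
During the first $t_0$ rounds, use inverse gap weighting \cite{AL,FR}. Let $\hat k$ maximize $\phi(x,k)^\top\mu_{t-1}$, and let $\hat\Delta_t(x,k)$ be the estimated gap of arm $k$. Play $k\ne\hat k$ with probability $\omega_t(k|x)=1/(K+\eta\hat\Delta_t(x,k))$, and give the remaining probability to $\hat k$.

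Then pass the working posterior and the remaining horizon to the planner. Apply \textsc{Edit} to its policy, with that posterior as working prior, regret as the loss, and $\lambda=1/(2a)$.

\paragraph{Algorithm 3: \textsc{ebmEdit}.}
For the multi-bandit problem with $\tau=1$, set $\varepsilon=(\psi+1/d)^{1/4}$ and $m=\lfloor\varepsilon d/(8KM)\rfloor$. If $\varepsilon$ exceeds a small constant, play arbitrarily. Otherwise proceed as follows.
\begin{enumerate}
\item During the first $\lfloor\varepsilon n\rfloor$ rounds, each instance cycles through the arms. Call an instance \emph{complete} if it receives at least $2Km$ arrivals.
\item For each $j$, compute $\hat\gamma_j$ as in Section~\ref{sec:est} from the complete instances other than $j$. If there are fewer than $N/2$ of them, use $\hat\gamma_j=\cN(0,I/d)$.
\item At instance $j$, discard its own data and call the planner on $\hat\gamma_j$ with horizon $T_j=\lceil np_j\rceil$. Run the edited policy of Theorem~\ref{thm:short} with $\kappa=C\varepsilon^2d$ and $L=C\sqrt d$. After $T_j$ further arrivals, play arbitrarily.
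\end{enumerate}

\section{Regret Analysis}\label{sec:regret}

Our basic result compares a Gaussian working prior with an arbitrary true prior, in both directions.

\begin{theorem}\label{thm:transport}
Let $\gamma=\cN(\mu_0,S)$, let $\Pi$ be any prior with $\KL(\Pi\|\gamma)<\infty$, and let $\pi$ be any policy.
\begin{enumerate}
\item[(a)] Fix a loss $\ell$ and $\lambda,\kappa>0$. Run $\pi^\lambda$ with $\theta\sim\Pi$. On an extension of the probability space there is a random vector $\theta'$ such that
\[
\E\Big[\ell(\theta')+\frac{\|\theta'-\theta\|^2_{S^{-1}}}{2\lambda}\Big]\le\E^\pi_\gamma\ell+\frac{2\KL(\Pi\|\gamma)+\kappa}{\lambda}.
\]
Here $\E^\pi_\gamma\ell$ is the expected loss of $\pi$ under $\gamma$. If each value of $F$ is replaced by an average of $r$ rollouts, the right side increases by at most $2T\sqrt{2J(1+TJ+D)\E Y^2/r}$.
\item[(b)] There is a policy $\pi'$ with the following property. A run of $\pi$ with $\theta\sim\Pi$ can be coupled with a run of $\pi'$ with $\theta'\sim\gamma$ so that the contexts and arms agree and
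\[
\E\|\theta'-\theta\|^2_{S^{-1}}\le2\KL(\Pi\|\gamma).
\]
\end{enumerate}
\end{theorem}

The policy in (a) does not depend on $\Pi$. The policy in (b) does, but it is used only in the analysis. By the last sentence of (a), polynomially many rollouts make the simulation error negligible. We therefore state the remaining results with exact $F$.

In Theorems~\ref{thm:short} and~\ref{thm:long}, the working prior may be random, provided it is independent of the instance. The bound $\KL(\Pi\|\gamma)\le\kappa$ is then needed only in expectation, and the conclusion holds in expectation.

\begin{theorem}\label{thm:short}
Let $P$ be any context law and let
\[
L\ge T\,\big\|S^{1/2}(I_K\otimes\Gamma)S^{1/2}\big\|_{\rm op}^{1/2}+\Big(T\,\E\max_k\|\phi(x,k)\|_S^2\Big)^{1/2}.
\]
Take $\ell(\theta)=-\sum_t\phi_t^\top\theta$ and $\lambda=\sqrt{6\kappa}/L$. For every policy $\pi$ and every prior $\Pi$ with $\KL(\Pi\|\gamma)\le\kappa$,
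\[
\cE_T(\pi^\lambda,\Pi)\le\cE_T(\pi,\gamma)+4L\sqrt\kappa .
\]
\end{theorem}

For $\Gamma=I$, $S=\tau^2I/d$ and $T\ge d$, the added term is at most $8T\tau\sqrt{\kappa/d}$. A change of measure gives order $T\tau\sqrt\kappa$. The gain arises because $L$ involves the largest eigenvalue of the prior covariance, while the size of the rewards involves its trace.

The next bound needs no spread of eigenvalues and grows as $\sqrt{T\log T}$.

\begin{theorem}\label{thm:long}
Suppose $\max_k\|\phi(x,k)\|_S\le1$ almost surely and $1\le\kappa\le D\le T$. Let $\hat\pi$ be Algorithm 2 with an $\alpha$-planner. There is an absolute constant $C$ such that, for every $\Pi$ with $\KL(\Pi\|\gamma)\le\kappa$,
\[
\cE_T(\hat\pi,\Pi)\le2\alpha+C\sqrt{KDT\log T}\,\Big(\frac\kappa D\Big)^{1/4}.
\]
\end{theorem}

We now answer the question in the introduction. The bound includes the cost of collecting the data used to estimate the prior.

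\begin{theorem}\label{thm:multi}
Suppose Assumptions~\ref{as:prior} and~\ref{as:context} hold with $\tau=1$, and $d/M\le np_j\le Md$ for all $j$. Then $R^*_{j,n}\ge cd$, and \textsc{ebmEdit} with an $\alpha$-planner satisfies
\[
R_{j,n}\le\Big(1+C\big(\psi+1/d\big)^{1/4}\Big)R^*_{j,n}+\alpha\qquad\text{for every }j .
\]
\end{theorem}

Suppose each covariance has at most $s$ nonzero entries per row and $\alpha=o(d)$. The ratio then tends to one as soon as $d\to\infty$ and $N\gg s\log d$. The shared means need not be sparse. The condition on the $p_j$ allows data-poor instances whose arrival rate is a constant fraction of the others.

When earlier instances have already been observed, Theorems~\ref{thm:est} and~\ref{thm:long} immediately cover long horizons and all scales $\tau$.

\begin{corollary}
Suppose Assumption~\ref{as:prior} holds, $M\tau^2\|x\|^2\le d$ almost surely, and $\psi+1/d\le c$. Suppose we have either the parameters of $N$ earlier instances or, under Assumption~\ref{as:context}, their samples as in Section~\ref{sec:est} with $m\ge d/\tau^2$. On a new instance with any horizon $T\ge D$, Algorithm 2 with working prior $\hat\gamma$ and $\kappa=C(d\psi+1)$ has expected excess regret at most
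\[
2\alpha+C\sqrt{dT\log T}\,(\psi+1/d)^{1/4}.
\]
\end{corollary}

\begin{theorem}\label{thm:lower}
Let $K=2$.
\begin{enumerate}
\item[(a)] For all $0<\kappa\le d\le T$ there are $P$ and $\gamma$, with $\|\phi\|_S\le1$, such that every policy has excess regret at least
\[
\max\Big\{\frac{L\sqrt\kappa}{8},\ \frac{\sqrt{dT}}{48}\cdot\frac\kappa d\Big\}
\]
under some Gaussian $\Pi$ with $\KL(\Pi\|\gamma)\le\kappa$. Here $L$ is the smallest value allowed in Theorem~\ref{thm:short}.
\item[(b)] There are absolute constants $M,c>0$ with the following property. Let $d$ be a large power of two and $N\le\log d$. There are $P,n,(p_j)$ satisfying the conditions of Theorem~\ref{thm:multi} such that every policy has
\[
\sum_jR_{j,n}\ge(1+c)\sum_jR^*_{j,n}
\]
for some hyperparameters satisfying Assumption~\ref{as:prior} with $\tau=1$, $c_0=2$ and zero means.
\end{enumerate}
\end{theorem}

Part (a) shows that Theorem~\ref{thm:short} is sharp up to a constant, and that an excess of $o(\sqrt{dT})$ requires $\kappa=o(d)$. Part (b) shows that $\log d$ is the right number of instances for bounded $c_0$.

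The upper bounds are proved in three steps. First, the chain rule distributes $\KL(\Pi\|\gamma)$ over the innovations. Second, Talagrand's inequality gives a cheap edit that would make each innovation exactly Gaussian. That edit depends on $\Pi$, but the minimization in \textsc{Edit} does at least as well without knowing it. Third, the identity $\sum_tg_tg_t^\top+C_T=S$ bounds the resulting shift of the parameter by the Euclidean length of the edits.

\section{Conclusion}\label{sec:conc}

A Gaussian prior can support nearly optimal decisions long before it can be learned in total variation. In the multi-bandit model with sparse covariance, the number of instances needed is logarithmic in the dimension.

Several limitations remain. We assume a known noise level, access to the context law, and a planner. Our guarantees concern Bayes regret, uniformly over the hyperparameters, and do not cover the unedited algorithms of \cite{JZ}. The ratio in Theorem~\ref{thm:multi} is proved for horizons of order $d$; for longer horizons the guarantee is additive. We do not claim that the exponent $1/4$ is optimal, and the lower bound on $N$ matches only for bounded $c_0$.

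\appendix

\section{Proof of Theorem~\ref{thm:est}}

Fix an arm. Put $w_j=\sqrt d(z_j-\beta_0)/\tau$, and define $w_j'$ in the same way from $z_j'$. Given $\beta_j$, these vectors are independent. Their common conditional mean is $\sqrt d(\beta_j-\beta_0)/\tau$, which has law $\cN(0,\Lambda)$. By Assumption~\ref{as:context}, each coordinate has conditional variance at most $M(1+\|\beta_j\|^2)d/(m\tau^2)$. The variance is zero if the parameters are observed. Therefore
\[
\E w_{jl}^2\le Ch,\qquad \E[w_{ji}^2(w'_{jl})^2]\le Ch^2 .
\]
It follows that $d\tau^{-2}\E\|\hat\beta_0-\beta_0\|^2\le Cdh/N$. Also, each $W$ has mean $\Lambda$ and entries of variance at most $Ch^2$.

By Chebyshev's inequality, a group average misses a given entry by more than $\vartheta/2$ with probability at most $1/4$. By Hoeffding's inequality, the median does so with probability at most $d^{-3}$. Thus all medians are within $\vartheta/2$ with probability at least $1-1/d$.

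On this event, the error of a thresholded entry is at most $\frac32\min\{|\Lambda_{il}|,\vartheta\}$. Projection onto a convex set containing $\Lambda$ does not increase the error, so
\[
\|\hat\Lambda-\Lambda\|_F^2\le\tfrac94\,dc_0\vartheta^{2-q}\le Cdh^2\psi .
\]
Off this event, the squared error is at most $M^2d$. Both matrices have eigenvalues in $[1/M,M]$, so the formula for Gaussian relative entropy gives
\[
\KL\big(\cN(\beta_0,\Sigma)\,\|\,\cN(\hat\beta_0,\hat\Sigma)\big)\le C\big(\|\hat\Lambda-\Lambda\|_F^2+d\tau^{-2}\|\hat\beta_0-\beta_0\|^2\big).
\]
Take expectations, use $1/N\le C\psi$, and sum over the arms. \qed

\section{Proof of Theorem~\ref{thm:transport}}

\paragraph{Two facts about innovations.}
Consider any policy. Let $\cF_t^-$ contain everything it has seen or drawn just before observing $y_t$, including $x_t$ and $A_t$. Let $\cF_{T+1}^-$ contain the whole run, but not $\theta$. Define a final innovation $\nu_{T+1}=C_T^{-1/2}(\theta-\mu_T)\in\R^D$.

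Under $\gamma$, each $\nu_t$ is standard Gaussian given $\cF_t^-$. Under $\Pi$, let $\kappa_t$ be the relative entropy of its conditional law with respect to the standard Gaussian. Given $\theta$, the run has the same law under both priors. Hence the relative entropy between the two joint laws of the run and $\theta$ equals $\KL(\Pi\|\gamma)$. Apply the chain rule in chronological order, revealing $\theta$ last. Contexts, arms and private randomness contribute zero, so
\begin{equation}\label{eq:chain}
\sum_{t=1}^{T+1}\E_\Pi\kappa_t=\KL(\Pi\|\gamma).
\end{equation}

Next, consider two runs with the same contexts and arms, with parameters $\theta,\theta'$ and innovations $\nu,\nu'$. Put $u=\nu'-\nu$. By \eqref{eq:kalman}, $\theta'-\theta=Gu$, where $G=[g_1,\dots,g_T,C_T^{1/2}]$ and $GG^\top=S$. The matrix $G^\top S^{-1}G$ is an orthogonal projection. Thus, on every path,
\begin{equation}\label{eq:shift}
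\|\theta'-\theta\|_{S^{-1}}^2\le\sum_{t=1}^{T+1}\|u_t\|^2 .
\end{equation}

\paragraph{Part (a).}
Fix $t\le T$ and condition on $\cF_t^-$. By Lemma~\ref{lem:tal}, couple $\nu_t$ with $\zeta\sim\cN(0,1)$ so that $\E(\zeta-\nu_t)^2\le2\kappa_t$. Do this independently of the candidates. Let $\xi^*$ be the candidate in the interval that contains $\zeta$. Then $\xi^*$ is also standard Gaussian.

A standard Gaussian conditioned on either unbounded interval has variance at most $1$. The bounded intervals have total length at most $2\sqrt{2\log J}$, so their conditional variances sum to at most $2\log J$. Therefore
\[
\E(\xi^*-\zeta)^2\le\frac2J(2+2\log J)\le\frac\kappa T .
\]
The algorithm's choice has objective at most that of $\xi^*$. With $u_t=\nu_t'-\nu_t$, this gives
\[
\E\big[\lambda F(H_t')+\tfrac12u_t^2\,\big|\,\cF_t^-\big]\le\lambda\,\E_{\xi\sim\cN(0,1)}F(H_t'(\xi))+2\kappa_t+\frac\kappa T .
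\]
The context $x_t$ is fresh and $A_t$ is chosen by $\pi$ on the edited history. By Bayes' rule in the working model, the average of $F(H_t'(\xi))$ over $x_t$, $A_t$ and $\xi$ equals $F(H'_{t-1})$. Since $\E F(H_0')=\E^\pi_\gamma\ell$, summing over $t$ gives
\[
\E\Big[\lambda F(H_T')+\tfrac12\sum_{t\le T}u_t^2\Big]\le\lambda\E^\pi_\gamma\ell+2\sum_{t\le T}\E\kappa_t+\kappa .
\]

Given $\cF_{T+1}^-$, couple $\nu_{T+1}$ with a standard Gaussian $\nu'_{T+1}$ at mean squared distance at most $2\kappa_{T+1}$. Define $\theta'=\mu_T'+C_T^{1/2}\nu'_{T+1}$. Then $\E[\ell(\theta')\mid\cF_{T+1}^-]=F(H_T')$. The inequality in (a) now follows from \eqref{eq:chain} and \eqref{eq:shift}.

Suppose $F$ is estimated by rollouts. In each round, the objective of the chosen candidate exceeds the minimum by at most $2\lambda$ times the largest of the $J$ estimation errors. Let $\Xi$ be the sum of squares of all $TJ$ candidates. It has mean $TJ$ and is independent of the contexts. As in \eqref{eq:shift}, a rollout parameter $\theta''$ satisfies $\|\theta''-\mu_0\|^2_{S^{-1}}\le\Xi+\|\zeta''\|^2$, where $\zeta''\sim\cN(0,I_D)$ is fresh. By \eqref{eq:growth}, a rollout has second moment at most $2(1+TJ+D)\E Y^2$. The largest error therefore has mean at most $\sqrt{2J(1+TJ+D)\E Y^2/r}$. Sum over the rounds and divide by $\lambda$.

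\paragraph{Part (b).}
The policy $\pi'$ faces $\theta'\sim\gamma$, so its innovations $\nu_t'$ are conditionally standard Gaussian. It maintains a simulated history $H_t$ and plays the arm chosen by $\pi$ on $(H_{t-1},x_t)$.

Let $Q_t$ be the conditional law of the innovation \eqref{eq:kalman} under $\Pi$, given $(H_{t-1},x_t,A_t)$. The policy applies to $\nu_t'$ the increasing map that sends $\cN(0,1)$ to $Q_t$. It calls the result $\nu_t$ and extends $H_{t-1}$ by the reward with that innovation. By induction, $H_T$ has the law of a run of $\pi$ under $\Pi$.

At the end, use Lemma~\ref{lem:tal} to couple $\nu'_{T+1}$ with a vector $\nu_{T+1}$ for which $\theta=\mu_T+C_T^{1/2}\nu_{T+1}$ has conditional law $\Pi(\cdot\mid H_T)$. Then $(H_T,\theta)$ has the required joint law. The same lemma gives $\E\|\nu_t'-\nu_t\|^2\le2\E\kappa_t$ for all $t\le T+1$. Apply \eqref{eq:chain} and \eqref{eq:shift}. \qed

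\section{Proof of Theorem~\ref{thm:short}}

Put $U=\sum_t\phi_t$, and let $\bar\phi_t$ be the conditional mean of $\phi_t$ before $x_t$ is drawn. For any $v\in\R^D$,
\[
(\bar\phi_t^\top v)^2\le\E\sum_k(\phi(x,k)^\top v)^2=v^\top(I_K\otimes\Gamma)v .
\]
Hence $\|\sum_t\bar\phi_t\|_S$ is at most the first term in the definition of $L$. The sum $\sum_t(\phi_t-\bar\phi_t)$ is a martingale, and its root mean squared $S$-norm is at most the second term. So $\E\|U\|_S^2\le L^2$ for every policy and prior.

Write $V(\pi,\Pi)=\E U^\top\theta$ and $V^*(\Pi)=\sup_\pi V(\pi,\Pi)$, so that $\cE_T=V^*-V$. We have
\[
|U^\top(\theta'-\theta)|\le\frac\lambda2\|U\|_S^2+\frac1{2\lambda}\|\theta'-\theta\|_{S^{-1}}^2 .
\]
Theorem~\ref{thm:transport}(a) therefore gives
\[
V(\pi^\lambda,\Pi)\ge V(\pi,\gamma)-\frac{\lambda L^2}2-\frac{2\KL(\Pi\|\gamma)+\kappa}\lambda .
\]
Theorem~\ref{thm:transport}(b) and the Cauchy--Schwarz inequality give
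\[
V^*(\Pi)\le V^*(\gamma)+L\sqrt{2\KL(\Pi\|\gamma)}.
\]
Both error terms are concave in the relative entropy. Their sum is thus at most $(\sqrt6+\sqrt2)L\sqrt\kappa\le4L\sqrt\kappa$, also after averaging over a random $\gamma$. \qed

\section{Proof of Theorem~\ref{thm:long}}

Constants in this proof are absolute. Expectations include $\gamma$ if it is random. Let $\Delta_\theta(x,k)$ be the gap of arm $k$ under $\theta$.

\paragraph{Step 1: Prediction error.}
Put $e_t(x,k)=\phi(x,k)^\top(\mu_{t-1}-\theta)$ and $v_t(x)=\sum_k\omega_t(k|x)e_t(x,k)^2$. Let $\gamma_t$ be the working posterior. By Bayes' rule and $s_t^2\le2$,
\[
\E\log\frac{\gamma_{t_0}(\theta)}{\gamma(\theta)}=\sum_{t\le t_0}\E\,\KL\big(\cN(\phi_t^\top\theta,1)\,\|\,\cN(\phi_t^\top\mu_{t-1},s_t^2)\big)\ge\frac14\sum_{t\le t_0}\E v_t(x),
\]
where $x$ is a fresh context. The log density ratio is at most $\frac D2\log(1+T/D)+\frac12\|\theta-\mu_0\|^2_{S^{-1}}$. Lemma~\ref{lem:tal} gives $\E\|\theta-\mu_0\|^2_{S^{-1}}\le2D+4\kappa$. Thus $\sum_{t\le t_0}\E v_t(x)\le CD\log T$.

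Define $b_t(x)=2K/\eta+\eta v_t(x)$. Let $\bar b$ and $\bar\omega$ be the averages of $b_t$ and $\omega_t$ over $t\le t_0$. Then
\begin{equation}\label{eq:b}
\E\bar b(x)\le C\sqrt{KD\log T/t_0}.
\end{equation}

\paragraph{Step 2: Cost and coverage of the warm start.}
Fix $t$ and $x$ and omit them. Put $w(k)=1/(\eta\omega(k))$. The sampling rule and the AM--GM inequality give
\[
w(k)\le\frac K\eta+\hat\Delta(k),\qquad \sum_k\omega(k)\hat\Delta(k)\le\frac K\eta,\qquad |e(k)|\le\frac{w(k)+\eta v}2 .
\]
If $k^*$ is optimal under $\theta$, then $\Delta_\theta(k)\le\hat\Delta(k)-\hat\Delta(k^*)+|e(k)|+|e(k^*)|$. Averaging over $k$,
\[
\sum_k\omega(k)\Delta_\theta(k)\le\frac K\eta+\sqrt v+\frac K{2\eta}+\frac{\eta v}2\le b .
\]
By \eqref{eq:b}, the warm start has regret at most $C\sqrt{KDt_0\log T}$. The same argument with $t_0=T$ shows that $R_T^*(\Pi)\le C\sqrt{KDT\log T}$.

We also have $\hat\Delta(k)\le\Delta_\theta(k)+|e(k)|+|e(\hat k)|$. Substituting the bounds above gives $w(k)\le2(\Delta_\theta(k)+b)$. Averaging over $t$ and using convexity of the reciprocal,
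\begin{equation}\label{eq:cover}
\frac1{\eta\bar\omega(k|x)}\le2\big(\Delta_\theta(x,k)+\bar b(x)\big).
\end{equation}

\paragraph{Step 3: Regret is stable under a shift of the parameter.}
Put $\rho=\varepsilon/2$ and $Q(x)=\sum_k\bar\omega(k|x)\phi(x,k)\phi(x,k)^\top$. For any $\theta'$, let $\delta=\theta'-\theta$. By AM--GM and \eqref{eq:cover},
\[
|\phi(x,k)^\top\delta|\le\rho\Delta_\theta(x,k)+r(x),\qquad r(x)=\rho\bar b(x)+\frac\eta{2\rho}\|\delta\|^2_{Q(x)} .
\]
Now $\Delta_{\theta'}(x,k)=\max_l\{\Delta_\theta(x,k)-\Delta_\theta(x,l)+(\phi(x,l)-\phi(x,k))^\top\delta\}$. Bound every term from above using $\rho\le1$, and take $l=k^*$ for a lower bound. This yields
\begin{equation}\label{eq:gap}
|\Delta_{\theta'}(x,k)-\Delta_\theta(x,k)|\le\rho\Delta_\theta(x,k)+2r(x).
\end{equation}

Apply Lemma~\ref{lem:chernoff} twice with $z=4\log T$. First use $X_t=S^{1/2}\phi_t\phi_t^\top S^{1/2}$ for $t\le t_0$. Then use $S^{1/2}Q(x_t)S^{1/2}$ for $t>t_0$, whose conditional mean is $t_0^{-1}\sum_{i\le t_0}\bar X_i$. Outside an event $B$ of probability at most $2T^{-3}$,
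\[
\sum_{t>t_0}Q(x_t)\preceq\frac T{t_0}\Big(4\sum_{t\le t_0}\phi_t\phi_t^\top+5zS^{-1}\Big)\preceq\frac{20T\log T}{t_0}\,C_{t_0}^{-1}.
\]
The event $B$ depends only on the warm start and the later contexts.

Let $\ell(\theta)=\sum_{t>t_0}\Delta_\theta(x_t,A_t)$. Outside $B$, sum \eqref{eq:gap} over $t$. On $B$, use $|\ell(\theta')-\ell(\theta)|\le2T\|\delta\|_{C_{t_0}^{-1}}$ and AM--GM. For all $\theta'$ and all later arm sequences, we obtain
\begin{equation}\label{eq:stable}
|\ell(\theta')-\ell(\theta)|\le\rho\ell(\theta)+a\|\theta'-\theta\|^2_{C_{t_0}^{-1}}+W,\qquad W=2\rho\sum_{t>t_0}\bar b(x_t)+\frac{T^2}a\mathbb I(B).
\end{equation}
Note that $a\ge1/T$ and $\varepsilon T\le t_0\le2\varepsilon T$. Hence $\E W$, $a\kappa$ and the regret of the warm start are each at most $C\sqrt{\varepsilon KDT\log T}$.

\paragraph{Step 4: Comparison with the optimum.}
Let $\Pi_{t_0}$ be the true posterior after the warm start, and put $T'=T-t_0$. The chain rule gives $\E\,\KL(\Pi_{t_0}\|\gamma_{t_0})\le\kappa$. Also $\E R^*_{T'}(\Pi_{t_0})\le R^*_T(\Pi)$, because extra data can be ignored and the regret of each round is nonnegative.

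Condition on the warm start and apply both parts of Theorem~\ref{thm:transport} to $\Pi_{t_0}$ and $\gamma_{t_0}$. In both couplings, $\theta$ and the later contexts have joint law $\Pi_{t_0}\otimes P^{T'}$, so $\E W$ is the same. Let $R'$ be our expected regret after time $t_0$. By \eqref{eq:stable} and $\lambda=1/(2a)$, parts (a) and (b) give
\begin{align*}
(1-\rho)R'&\le\E R^*_{T'}(\gamma_{t_0})+\alpha+\E W+6a\kappa,\\
\E R^*_{T'}(\gamma_{t_0})&\le(1+\rho)R_T^*(\Pi)+\E W+2a\kappa .
\end{align*}
Since $\rho\le1/2$, it follows that $R'\le(1+4\rho)R_T^*(\Pi)+2\alpha+4\E W+16a\kappa$. Add the regret of the warm start. The bounds of Steps 2 and 3 and $\sqrt\varepsilon=(\kappa/D)^{1/4}$ complete the proof. \qed

\section{Proof of Theorem~\ref{thm:multi}}

Since $\E\max_k|x^\top\beta_{k,j}|\le C$, every round has expected regret at most $C$ under any policy. Let $n_j$ be the number of arrivals at $j$. Then $\E|n_j-T_j|\le C\sqrt d$.

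\paragraph{The benchmark.}
The arrival sequence and the parameters, contexts and noises of the other instances are independent of instance $j$. Treating them as a seed gives
\[
R^*_{j,n}\ge\E R^*_{n_j}(\gamma^*)\ge R^*_{T_j}(\gamma^*)-C\sqrt d .
\]

Consider any single-instance policy at a round $t\le T_j$. Let $\Omega$ be the posterior covariance of arm $1$. Then $(\Sigma_1^{-1}+\sum_{i<t}x_ix_i^\top)^{-1}\preceq\Omega\preceq MI/d$. Convexity of the matrix inverse gives $\E\Omega\succeq cI/d$. Summing the moment bound of Assumption~\ref{as:context} over $l$ and over basis vectors $v$ gives $\E\|x\|^4\le Cd^2$. Thus $x_t^\top\Omega x_t$ has mean at least $c$ and second moment at most $C$.

The posterior means of the $K$ rewards have bounded second moments. By the Paley--Zygmund and Markov inequalities, there is an event of probability at least $c$ on which $x_t^\top\Omega x_t\ge c$ and all these means have magnitude at most $C$. Let $f_1$ be the posterior mean for arm $1$ and $f_2$ the largest of the others. The arms are independent under the posterior. On this event, Jensen's inequality bounds the conditional regret below by
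\[
\E_{\xi\sim\cN(0,1)}\max\big\{f_1+\xi\sqrt{x_t^\top\Omega x_t},\,f_2\big\}-\max\{f_1,f_2\}\ge c .
\]
Hence $R^*_{j,n}\ge c\,\E\min\{n_j,T_j\}$. Since $\min\{n_j,T_j\}\ge n_j-n_j^2/(4T_j)$, the last expectation is at least $np_j/2$. This proves $R^*_{j,n}\ge cd$.

\paragraph{The algorithm.}
If $\varepsilon$ exceeds a small constant, the claim follows from $R_{j,n}\le Cd$. Otherwise $d$ is large, $N\ge200\log d$, $m\ge1$ and $h\le C/\varepsilon$.

By Chebyshev's inequality, an instance is incomplete with probability at most $C/(\varepsilon d)$. By Markov's inequality, the default prior is used with probability at most $C/(\varepsilon d)$. Its relative entropy error is at most $Cd$. Applying Theorem~\ref{thm:est} conditionally on the arrivals,
\[
\E\,\KL(\gamma^*\|\hat\gamma_j)\le C\big(d\psi/\varepsilon^2+1/\varepsilon\big)\le C\varepsilon^2d .
\]
The prior $\hat\gamma_j$ is independent of the parameters and later data of instance $j$. Its covariance is at most $MI/d$, so $L=C\sqrt d$ is admissible in Theorem~\ref{thm:short}. The edited policy therefore has regret at most $R^*_{T_j}(\gamma^*)+\alpha+C\varepsilon d$.

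Stopping it early cannot increase its regret. The first phase costs at most $C\varepsilon d$, and arrivals beyond $T_j$ cost at most $C\sqrt d$. Thus $R_{j,n}\le R^*_{j,n}+\alpha+C\varepsilon d$. The theorem follows from $R^*_{j,n}\ge cd$. \qed

\section{Proof of Theorem~\ref{thm:lower}}

\paragraph{Part (a).}
Let $x$ be uniform on the standard basis. Put $\varepsilon=\sqrt{\kappa/d}$, $\tau=\varepsilon\sqrt{d/T}/12$ and $\gamma=\cN(0,\tau^2I)$. Then $L\le2T\tau/\sqrt d$. For $z\in\{\pm1\}^d$, let $\Pi_z$ shift the mean of arm $1$ by $\varepsilon\tau z$, so that $\KL(\Pi_z\|\gamma)=\kappa/2$.

Draw $z$ uniformly. A policy that knows $z$ earns $\varepsilon\tau/2$ per round on average, by playing arm $1$ at context $e_i$ exactly when $z_i=1$.

Now consider a policy that does not know $z$. Reveal to it the rewards of both arms in all earlier rounds. The coordinates of $\theta$ are independent and centered. Suppose a coordinate $b$ has been observed $i$ times, and let $f$ be any function of these observations with $|f|\le1$. Pinsker's inequality gives $|\E[f\mid b]-\E[f\mid b=0]|\le|b|\sqrt i$. Hence $\E[bf]\le\sqrt i\,\E b^2$, which bounds the expected magnitude of the posterior mean.

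The current context has appeared at most $T/d$ times in expectation. Summing over the two arms, the policy earns at most $3\tau^2\sqrt{T/d}=\varepsilon\tau/4$ per round. Its excess regret is therefore at least $T\varepsilon\tau/4$ for some $z$. This is at least each of the two stated quantities.

\paragraph{Part (b).}
Let $x$ be uniform on the rows of a $d\times d$ Hadamard matrix, so that $\Gamma=I$ and $\|x\|_\infty=1$. Take $p_j=1/N$ and $n=\varepsilon Nd$, where $\varepsilon<1$ is a fixed power of two chosen below.

Draw a uniform perfect matching of $\{1,\dots,d\}$ and give its edges independent uniform signs. Let $E$ be its signed adjacency matrix. Both arms have mean zero and covariance $\Sigma=(I+E/2)/d$. We compare rewards averaged over $E$.

\emph{A learner who does not know $E$.} Let $\Pi$ be the mixture law of all $2N$ parameter vectors, and let $\gamma=\cN(0,I/d)^{\otimes2N}$. For two signed matchings $E,E'$, the likelihood ratios of one vector have inner product $\det(I-EE'/4)^{-1/2}$.

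The union of the matchings consists of alternating cycles, where a shared edge counts as a cycle of length two. A cycle of length $2l$ contributes a factor $(1\pm4^{-l})^{-1}\le4/3$ to this inner product. Let $\chi=(4/3)^{2N}\le d^{0.58}$. Expose $E'$ one edge at a time. When a vertex has $2i+1$ possible partners, exactly one of them closes a cycle. Therefore
\[
\KL(\Pi\|\gamma)\le\log\E_\gamma\Big(\frac{d\Pi}{d\gamma}\Big)^2\le\log\prod_{i=0}^{d/2-1}\frac{\chi+2i}{1+2i}\le\chi\log(ed)=o(d).
\]

Let $\mu^\Pi$ and $\mu^\gamma$ be the posterior means under the two priors before some round. The posterior covariance under $\gamma$ is at most $I/d$. The chain rule and Lemma~\ref{lem:tal} give $\E\|\mu^\Pi-\mu^\gamma\|^2\le2\KL(\Pi\|\gamma)/d=o(1)$.

If the context is new to the current instance, it is orthogonal to that instance's earlier contexts, and $\mu^\gamma$ predicts zero for both arms. Such contexts thus contribute $o(1)$ to the expected reward of the round. A repeated context has probability at most $\varepsilon$, independently of the parameters, and contributes at most $\sqrt3\,\varepsilon$. Every policy therefore earns at most $(2\varepsilon+o(1))n$.

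\emph{A learner who knows $E$.} Play arm $1$ for the first $n/2$ rounds. For a later arrival with context $x$, let $O$ be the set of distinct contexts other than $x$ that its instance saw in the first half. Let $y_o$ be the first reward at $o\in O$. Put
\[
G_{xo}=x^\top\Sigma o,\qquad f=\sum_{o\in O}G_{xo}y_o,\qquad X=\sum_{o\in O}G_{xo}^2 .
\]
Play arm $1$ exactly when $f>0$. Given $E$, the arrivals and the contexts, $f$ is a centered Gaussian with variance at most $5X/2$. Its covariance with the mean reward of arm $1$ is $X$, and it is independent of arm $2$. The conditional expected reward is therefore at least $\sqrt{X/(5\pi)}$.

Given the unsigned matching, $G_{xo}$ is $1/d$ times a sum of independent signs, one for each edge $\{i,l\}$ with $x_io_i=x_lo_l$. Exactly half of the products $x_io_i$ are positive, so an edge has this property with probability $(d/2-1)/(d-1)\ge1/3$. Hence $\E G_{xo}^2\ge1/(6d)$ and $\E G_{xo}^4\le3/(4d^2)$. Conditionally on $x$ and $O$, H\"older's inequality gives
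\[
\E\sqrt X\ge\frac{(\E X)^{3/2}}{(\E X^2)^{1/2}}\ge c\sqrt{|O|/d}.
\]

An instance sees at least $d(1-e^{-\varepsilon/2})\ge\varepsilon d/3$ distinct contexts in expectation during the first half. The variance of this count is at most its mean. So $|O|\ge\varepsilon d/4$ with probability tending to one, and this policy earns at least $c'\sqrt\varepsilon\,n$ for an absolute $c'>0$.

Choose $\varepsilon$ so that $c'\sqrt\varepsilon\ge4\varepsilon$, and take $M=\max\{2,1/\varepsilon\}$. For large $d$, the average over $E$ of $\sum_j(R_{j,n}-R^*_{j,n})$ is at least $\varepsilon n$, so some $E$ attains this bound. Since $\sum_jR^*_{j,n}\le Cn$, the claim follows. \qed

\section{Auxiliary Lemmas}

\begin{lemma}[Talagrand \cite{Tal}]\label{lem:tal}
Every law $Q$ on $\R^k$ can be coupled with the standard Gaussian so that the mean squared distance is at most $2\KL(Q\|\cN(0,I_k))$. The coordinatewise increasing coupling attains this bound. In particular, the coupling can be chosen measurably in $Q$.
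\end{lemma}

\begin{lemma}\label{lem:chernoff}
Let $X_1,X_2,\dots$ be a finite adapted sequence of $D\times D$ matrices with $0\preceq X_t\preceq I$ and conditional means $\bar X_t$. For $z>0$, each of the inequalities
\[
\sum_t\bar X_t\preceq2\sum_tX_t+2zI,\qquad \sum_tX_t\preceq2\sum_t\bar X_t+zI
\]
fails with probability at most $De^{-z}$.
\end{lemma}
\begin{proof}
For $s=\pm1$, convexity gives $\log\E[e^{sX_t}\mid\text{past}]\preceq(e^s-1)\bar X_t$. By Lieb's concavity theorem, used as in \cite{Tropp}, the process $\operatorname{tr}\exp\big(\sum_{i\le t}[sX_i-(e^s-1)\bar X_i]\big)$ is a supermartingale that starts at $D$. By Markov's inequality, the largest eigenvalue of the final exponent exceeds $z$ with probability at most $De^{-z}$. Finally use $1-e^{-1}\ge1/2$ and $e-1\le2$.
\end{proof}

\end{document}
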